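# EXACT SIMULATION WITHOUT A GRID: DIAGONALLY DOMINANT COVARIANCES AND CONVEX CORRELATIONS ON THE LINE IN NEARLY LINEAR TIME PER REALIZATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** Circulant embedding produces exact realizations of a stationary Gaussian process at $n$ equispaced points on a line in $O(n\log n)$ operations whenever the correlation function is convex, nonincreasing, and nonnegative. This paper shows that the grid can be dispensed with. For every such function and any $n$ sites on the line, an $O(n^3)$ setup allows each exact realization to be generated in $O(n\log^2 n)$ operations. Costs are expected values in real arithmetic, and these constants are absolute. The result follows from the same bounds for every diagonally dominant covariance matrix, however dense or ill conditioned. In the plane, the spherical, exponential, and integer power models are simulated exactly at any $n$ sites at least $\delta\le 1/2$ length scales apart, at a cost of $O(n\log^5(n/\delta))$ per realization after a setup polynomial in $n/\delta$. For evenly spread sites and length scales of at most the size of the domain, the cost is $O(n\log n)$ including setup. The algorithms are necessarily nonlinear: for some of these models and almost all sites, multiplying one noise vector by any exact factor of the covariance matrix takes at least $n(n-1)/2$ multiplications.

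**Key words.** geostatistics, exact simulation, scattered sites, convex correlation functions, graph Laplacians

**AMS subject classifications.** 65C10, 60G15, 86A32, 68W20

## 1. Introduction

Stochastic models of aquifers and ore bodies are explored by drawing many realizations of a Gaussian process, and the points at which these are wanted are often not equispaced. We take as the basic problem the generation of $y\sim\mathcal N(0,R)$, where $R_{ij}=r(|x_i-x_j|)$ for a correlation function $r$ and distinct sites $x_1,\dots,x_n$.

The standard exact methods are linear. They find a matrix $A$ and return

$$y=A\xi,\qquad AA^T=R,\qquad \xi\sim\mathcal N(0,I).\tag{1}$$

A Cholesky factor costs $O(n^3)$ operations once and $O(n^2)$ for each realization. On a regular grid, circulant embedding (Dietrich and Newsam [9]; Wood and Chan [20]) supplies a factor that can be applied by FFT. The central guarantee is Theorem 2 of [9]: on a line, the smallest embedding succeeds whenever $r$ is convex, nonincreasing, and nonnegative. Neither smoothness of $r$ nor good conditioning of $R$ is required.

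Later work has widened the range of models (Gneiting et al. [12]; Bachmayr et al. [1]) and admitted periodic patterns of sites (Park and Tretyakov [16]), but a lattice remains essential. For large scattered sets, [9] points to the turning bands method, which is approximate. More recent fast methods approximate the factor (Feischl, Kuo, and Sloan [10]; Schäfer, Katzfuss, and Owhadi [17]) or alter the covariance (Chen and Stein [5]). The error bounds in [10] and [17] rest on smoothness away from the origin or on an underlying elliptic equation. A convex correlation function, such as the spherical model, need have neither.

We show that convexity by itself permits fast and exact simulation. The main results are these.

* Every diagonally dominant covariance matrix can be simulated exactly in $O(n\log^2n)$ expected operations per realization, after an expected $O(n^3)$ setup (Theorem 2).
* The same holds at arbitrary sites on a line for every convex, nonincreasing, nonnegative $r$ (Theorem 3).
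* For particular convex models in higher dimensions, including the spherical model in the plane, there are nearly linear bounds that depend on the separation of the sites (Theorems 4 and 5).
* No method of the form (1), applied one realization at a time, can match these bounds (Theorem 6).

The method generates one variable at a time from its exact conditional law, without computing the conditional mean. A proposed value is instead tested against a few randomly chosen terms of that mean. The cost of the test depends on the sum of the absolute regression coefficients, whatever their number. The main work is to find a sparse change of variables that makes these sums small.

Several ingredients have been used before. Accepting a proposal when a thinned Poisson process is empty is familiar from the simulation of diffusions (Beskos and Roberts [2]) and from Markov chain updates with bounded interactions (Fukui and Todo [11]; Zhang and De Sa [21]). Chen et al. [4] apply the device to tilted Gaussian laws, and clip unbounded terms at the price of a small error. Here such terms are treated exactly. Elimination in random order comes from the Laplacian solver of Kyng and Sachdeva [14], and the second part of Lemma 1 adapts the localization argument of Schild, Rao, and Srivastava [18]. We know of no earlier exact sampler whose cost for a single realization is nearly linear on the classes in Theorems 2 and 3.

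Section 2 presents the sequential algorithm, and section 3 applies it to diagonally dominant matrices. Sections 4 and 5 treat correlation models in one and in several dimensions. Section 6 gives the lower bounds, and section 7 discusses limitations. The proof of Theorem 5 is in the Appendix.

## 2. Sequential simulation from sampled regressions

Exactness is meant in real arithmetic, as it is for circulant embedding. We count as one operation an arithmetic step, a comparison, an integer part, a square root, an exponential, a logarithm, an array access, an evaluation of $r$, or a uniform or normal draw. A Poisson variable of mean $\lambda$ then costs $O(1+\lambda)$ on average. A distribution on $k$ points can be tabulated in $O(k)$ operations and afterwards sampled in $O(1)$ by the alias method (Devroye [7, Chapter III]). We assume $n\ge2$ throughout.

Consider a Gaussian vector defined by

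$$w_u=\sum_{k<u}a_{uk}w_k+\sigma_u\xi_u,\qquad u=1,\dots,n,\tag{2}$$

where $\sigma_u>0$ and $\xi\sim\mathcal N(0,I)$. Let $s_k$ be the standard deviation of $w_k$, and put

$$\alpha_u=\sigma_u^{-1}\sum_{k<u}|a_{uk}|s_k .$$

**THEOREM 1.** *Given the numbers $a_{uk}$, $\sigma_u$, and $s_k$, and after $O(n^2)$ operations of tabulation, exact realizations of $w$ can be generated at an expected cost of $O\big(\sum_u(1+\alpha_u^2)\big)$ each.*

*Proof.* Put $z_k=w_k/s_k$, $J_u=1+\lfloor16\alpha_u^2\rfloor$, and $b_{uk}=a_{uk}s_k/(\sigma_uJ_u^{1/2})$, so that $\sum_k|b_{uk}|\le1/4$. Given the earlier variables, $w_u$ has the law of $\sigma_uJ_u^{-1/2}$ times a sum of $J_u$ independent $\mathcal N(\mu_u,1)$ variables, where $\mu_u=\sum_kb_{uk}z_k$. We call the generation of the $i$th of these *task* $(u,i)$.

Introduce a dummy variable $z_0=0$. Choose weights $\nu_u(k,\epsilon)\ge0$, for $0\le k<u$ and $\epsilon=\pm1$, such that

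$$\nu_u(k,1)-\nu_u(k,-1)=b_{uk}\quad(k\ge1),\qquad \sum_{k,\epsilon}\nu_u(k,\epsilon)=\tfrac14.\tag{3}$$

For example, take the positive and negative parts of $b_{uk}$ and give the remaining mass to the dummy. For $k\ge1$ let $c_k=\sum_{u,\epsilon}J_u\nu_u(k,\epsilon)$, so that $\sum_kc_k\le\frac14\sum_uJ_u$. Tabulate the *row laws* $4\nu_u(\cdot,\cdot)$ and, when $c_k>0$, the *column laws* $(u,\epsilon)\mapsto J_u\nu_u(k,\epsilon)/c_k$.

Each task consists of trials $t=1,2,\dots$. A random inspection could overlook an unusually large $z_k$, so large variables report themselves in advance. As soon as $z_k$ is known, for each integer $1\le t<z_k^2$ it posts a Poisson number of *messages*, with mean $c_k(z_k^2-t)$. For each message we draw $(u,\epsilon)$ from the column law and $i$ uniformly from $\{1,\dots,J_u\}$, and file the pair $(k,\epsilon)$ under trial $t$ of task $(u,i)$.

Trial $t$ of task $(u,i)$ runs as follows.

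(a) Draw $x\sim\mathcal N(0,4/3)$, and write $e(k,\epsilon)=(x-\epsilon z_k)^2/2$.

(b) Draw a Poisson number, with mean $(x^2+t)/4$, of pairs $(k,\epsilon)$ from the row law. Each casts a veto with probability $\min\{1,e(k,\epsilon)/(x^2+t)\}$.

(c) Each message $(k,\epsilon)$ filed under this trial casts a veto with probability $(e(k,\epsilon)-x^2-t)_+/(z_k^2-t)$.

(d) If there is no veto, return $x$. Otherwise start trial $t+1$.

The ratio in (c) is at most one because $e(k,\epsilon)\le x^2+z_k^2$.

We first prove exactness. By Poisson splitting, the numbers of messages that $z_k$ sends to distinct addresses $(u,i,t,\epsilon)$ are independent Poisson variables with means $\nu_u(k,\epsilon)(z_k^2-t)_+$. Those addressed to $u$ play no part in generating the earlier variables. They therefore retain this law conditionally on $z_1,\dots,z_{u-1}$.

Given these variables and $x$, the numbers of vetoes in (b) and (c) are thus independent and Poisson, with means $\sum\nu_u\min\{e,x^2+t\}$ and $\sum\nu_u(e-x^2-t)_+$. By (3), the total mean is

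$$\sum_{k,\epsilon}\nu_u(k,\epsilon)e(k,\epsilon)=\frac{x^2}8-x\mu_u+\frac{V_u}2,\qquad V_u=\sum_{k,\epsilon}\nu_u(k,\epsilon)z_k^2 .$$

The proposal density is proportional to $e^{-3x^2/8}$. An accepted value therefore has density proportional to $e^{-x^2/2+x\mu_u}$, as required. Given the earlier variables, the trials of all tasks belonging to $u$ are independent, and each succeeds with probability

$$\pi_u=\tfrac{\sqrt3}2\,e^{(\mu_u^2-V_u)/2}.$$

Exactness follows by induction on $u$. In particular, every $z_k$ with $k\geq1$ is standard normal.

We now bound the cost. Apart from the messages, trial $t$ costs $O(t)$ on average if it is reached. Given the earlier variables, a task therefore costs a constant times

$$\sum_{t\ge1}t(1-\pi_u)^{t-1}=\pi_u^{-2}\le\tfrac43e^{V_u}.$$

By Jensen's inequality, $E[e^{V_u}]\le\sum4\nu_u(k,\epsilon)E[e^{z_k^2/4}]\le\sqrt2$. A message for trial $t$ can be filed and read in $O(t)$ operations. Hence the messages of $z_k$ cost $O(1+z_k^2+c_kz_k^6)$, which has expectation $O(1+c_k)$. Summing over tasks and variables proves the theorem. □

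The proof uses the tables only to draw from the row and column laws. It also allows $c_k$ to be replaced by a known upper bound, with the surplus messages discarded, provided these bounds sum to $O(\sum J_u)$. When the draws can be made directly, no setup is needed. The next corollary makes them by sampling a binomial series; such series were used for approximate Gaussian sampling by Cheng et al. [6].

**COROLLARY 1.** *Let $B$ be a symmetric $n\times n$ matrix with $\sum_j|B_{ij}|\le1/4$ for all $i$. Suppose that for any given $i$ we can, in $O(1)$ expected operations, return $j$ and the sign of $B_{ij}$ with probability $4|B_{ij}|$, and nothing with the remaining probability. Then $\mathcal N(0,2I+B)$ can be simulated exactly in $O(n)$ expected operations.*

*Proof.* Let $M=(I+B)^{1/2}-I=\sum_{l\ge1}\binom{1/2}{l}B^l$. If $\zeta$ and $\xi$ are independent standard normal vectors, then $\zeta+(M\zeta+\xi)$ has covariance $2I+B$. The pair $(\zeta,M\zeta+\xi)$ is of the form (2).

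Expand $M_{uk}$ as a sum over paths from $u$ to $k$, and let $\nu_u(k,\epsilon)$ be the total absolute value of the terms of sign $\epsilon$. To draw from $4\nu_u$, choose a length $l$ with probability $4^{1-l}\big|\binom{1/2}{l}\big|$ and take $l$ steps with the given procedure, keeping track of the sign. These probabilities sum to at most one. If no length is chosen or a step returns nothing, return the dummy. Reversal of paths shows that $\nu_u(k,\epsilon)=\nu_k(u,\epsilon)$, so the same procedure serves for the columns. The algorithm now runs with $J_u=1$ and $c_k=1/4$. □

Even on a grid, Theorem 1 can improve on the order of the FFT.

**COROLLARY 2.** *Fix a stationary Gaussian field on $\mathbb Z^d$ with absolutely summable covariance $r$ and strictly positive spectral density. After a setup of $O(m^d\log m)$ operations, exact realizations on $\{0,\dots,m\}^d$ cost $O(m^d)$ expected operations each.*

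*Proof.* Choose $\sigma>0$ with $f(\theta)=\sum r(k)e^{ik\cdot\theta}\ge2\sigma^2$, and let $f_m$ be the partial sum over $[-m,m]^d$. Then $f_m\to f$ in the Banach algebra of absolutely convergent Fourier series. By Wiener's lemma and continuity of the holomorphic functional calculus, the Fourier coefficients of $(f_m-\sigma^2)^{1/2}$ are bounded in $\ell^1$ for all large $m$.

Periodize these coefficients, taking as period the least power of two exceeding $2m$. The result $b$ can be computed by FFT. On the torus, $b*\zeta+\sigma\xi$ has covariance $r$ at every lag in $[-m,m]^d$. Theorem 1 applies with $\alpha_u\le\|b\|_1/\sigma$, and by translation invariance a single table suffices. □

## 3. Diagonally dominant covariance matrices

A symmetric matrix $R$ is *diagonally dominant* if $R_{ii}\ge\sum_{j\ne i}|R_{ij}|$ for every $i$. Equality is allowed, so $R$ may be singular or arbitrarily ill conditioned.

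The essential case is a *Laplacian* $L$, that is, a symmetric matrix with nonpositive off-diagonal entries and zero row sums. Then $f^TLf=\sum_{i<j}|L_{ij}|(f(i)-f(j))^2$, and we regard $|L_{ij}|$ as the weight of an edge. Assume for now that this graph is connected.

Order the vertices and label them $1,\dots,n$ accordingly. Put $L_1=L$. For $k<n$, write the $k$th column of $L_k$ as $d_k(e_k-p_k)$, where $d_k$ is its diagonal entry and $e_k$ is the $k$th unit vector, and set

$$L_{k+1}=L_k-d_k(e_k-p_k)(e_k-p_k)^T .$$

By induction, $L_k$ is the Laplacian of a connected graph on $\{k,\dots,n\}$, $d_k>0$, and $p_k$ is a probability vector on $\{k+1,\dots,n\}$. Moreover, $f^TL_kf\le f^TLf$ for all $f$, and

$$L=\sum_{k<n}d_k(e_k-p_k)(e_k-p_k)^T.\tag{4}$$

For $u<n$, define $h_u$ by $h_u(j)=0$ for $j>u$, $h_u(u)=1$, and $h_u(k)=p_k^Th_u$ for $k=u-1,\dots,1$. Then $0\le h_u\le1$ and

$$(e_k-p_k)^Th_u=\delta_{ku},\qquad Lh_u=d_u(e_u-p_u),\qquad h_u^TLh_u=d_u.\tag{5}$$

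Thus $h_u$ is the unique solution of $Lh=0$ on $\{1,\dots,u-1\}$ with the prescribed values elsewhere. In particular, $h_u$ and $d_u$ do not depend on how the first $u-1$ vertices are ordered among themselves.

Finally, define

$$S_k(f)=d_k\sum_jp_k(j)\big(f(j)-f(k)\big)^2,\qquad \beta_u=\sum_{k<u}\Big(\frac{d_k}{d_u}\Big)^{1/2}\sum_jp_k(j)\,|h_u(j)-h_u(k)| .$$

The first quantity is the part of $f^TL_kf$ carried by the edges at vertex $k$.

**LEMMA 1.** *Let $\kappa=6+5\log n$. If the order is uniformly random, then with probability at least $1/2$ both of the following hold:*

$$\sum_{k<u}S_k(h_u)\le\kappa d_u\quad\text{for all }u<n,\tag{6}$$

$$\sum_{u<n}\beta_u^2\le400\,n\log^2(n+1).\tag{7}$$

*Proof.* Fix $u$. Condition on the vertex in position $u$ and on the set $F$ of vertices preceding it. This determines $h=h_u$ and $d_u$, and leaves the order within $F$ uniformly random. Let $f$ be any function on the vertices determined by the same data.

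Given also the first $k-1$ vertices, where $k<u$, the $k$th is uniform among the $u-k$ remaining elements of $F$. Each edge of $L_k$ has two ends, so

$$E[S_k(f)\mid F,\ \text{vertex }u,\ \text{vertices }1,\dots,k-1]\le\frac{2f^TLf}{u-k}.\tag{8}$$

Take $f=h$. By (5), the ratios $S_k(h)/d_u$ lie in $[0,1]$, where $e^x\le1+2x$. Successive use of (8) gives

$$E\Big[\exp\sum_{k<u}\frac{S_k(h)}{d_u}\Big]\le\exp\sum_{k<u}\frac4{u-k}\le e^4n^4 .$$

By Markov's inequality and a union bound over $u$, (6) fails with probability at most $e^{-2}<1/4$.

For (7), take $g=(h+1/n)^{1/2}$. Apply the inequality $(\sqrt a-\sqrt b)^2\le\frac14(a-b)(\log a-\log b)$ on each edge. By (5), and since $h$ vanishes on the support of $p_u$,

$$g^TLg\le\tfrac14(\log g^2)^TLh=\tfrac14d_u\log(n+1).\tag{9}$$

For $k<u$ we have $\sum_jp_k(j)g(j)^2=g(k)^2$, and so $\sum_jp_k(j)(g(j)+g(k))^2\le4g(k)^2$. Factor $h(j)-h(k)$ as $(g(j)-g(k))(g(j)+g(k))$. The Cauchy–Schwarz inequality then gives

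$$\beta_u\le2\sum_{k<u}g(k)\big(S_k(g)/d_u\big)^{1/2}.$$

Divide the indices $1\le k<u$ into blocks $2^i\le u-k<2^{i+1}$. For each nonempty block put

$$P_i=\sum_{0<u-k<2^{i+1}}g(k)^2,\qquad Q_i=\sum_{2^i\le u-k<2^{i+1}}\frac{S_k(g)}{d_u}.$$

A second use of the Cauchy–Schwarz inequality shows that $\beta_u\le2\sum_i(P_iQ_i)^{1/2}$.

The sum $P_i$ runs over all vertices of $F$ that do not precede block $i$. It is therefore determined by $F$, vertex $u$, and the vertices preceding the block. Given the same data, (8) and (9) bound the expectation of $Q_i$ by $\frac12\log(n+1)$.

It remains to average $P_i$. Let $m=n-u+1$. Given the first $u-1$ vertices in order, vertex $u$ is uniform among $m$ candidates. The $m$ corresponding functions $h$ sum to the constant $1$, by the uniqueness noted after (5). Hence $E[g(k)^2]=1/m+1/n\le2/m$ for each $k<u$, and

$$E[P_iQ_i]\le\frac{2^{i+1}\log(n+1)}m .$$

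Minkowski's inequality now yields

$$E[\beta_u^2]^{1/2}\le2\sum_{2^i<n}\Big(\frac{2^{i+1}\log(n+1)}m\Big)^{1/2}\le10\Big(\frac{n\log(n+1)}m\Big)^{1/2}.$$

Summing the squares over $m=2,\dots,n$ gives $E[\sum\beta_u^2]\le100\,n\log^2(n+1)$. So (7) fails with probability at most $1/4$. □

We can now prove the main result.

**THEOREM 2.** *Let $R$ be any $n\times n$ diagonally dominant matrix. After a setup using $O(n^3)$ expected operations and $O(n^2)$ storage, independent exact realizations of $\mathcal N(0,R)$ can be generated in $O(n\log^2n)$ expected operations each. The constants are absolute.*

*Proof.* First let $R=L$ be the Laplacian of a connected graph. Draw a uniformly random order and let $T=\lceil2\kappa\rceil$. Independently for each $k<n$, let $q_k$ be the empirical distribution of $T$ independent draws from $p_k$. Define $w_1,\dots,w_{n-1}$ by (2), with

$$\sigma_u=1,\qquad a_{uk}=(d_k/d_u)^{1/2}(q_k-p_k)^Th_u,$$

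and set

$$X=\sum_{k<n}d_k^{1/2}w_k(e_k-q_k).\tag{10}$$

Each $q_k$ has at most $T$ nonzero entries, so (10) costs $O(n\log n)$ operations.

We claim that $X\sim\mathcal N(0,L)$ for every choice of the order and of the $q_k$. Indeed, $(e_k-q_k)^Th_u$ equals $0$ for $k>u$, equals $1$ for $k=u$, and equals $(p_k-q_k)^Th_u$ for $k<u$. Hence

$$h_u^TX=d_u^{1/2}\Big(w_u-\sum_{k<u}a_{uk}w_k\Big)=d_u^{1/2}\xi_u .$$

By (5), the vector $X'=\sum_kd_k^{1/2}\xi_k(e_k-p_k)$ satisfies the same equations, and both vectors have sum zero. The $h_u$ and the constant vector form a basis, so $X=X'$. The claim follows from (4).

To apply Theorem 1 we must bound $\alpha_u=\sum_{k<u}|a_{uk}|s_k$. Fix an order satisfying (6) and (7), and take expectations over the $q_k$. The coefficient $a_{uk}$ depends only on $q_k$, has mean zero, and satisfies

$$\sum_{k<u}E[a_{uk}^2]=\sum_{k<u}\frac{S_k(h_u)}{Td_u}\le\frac12,\qquad\sum_{k<u}E|a_{uk}|\le\beta_u .$$

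On the other hand, $w_k$ and $s_k$ do not depend on $q_k,q_{k+1},\dots$. The cross terms therefore vanish when (2) is squared and averaged, and

$$E[s_u^2]=1+\sum_{k<u}E[a_{uk}^2]\,E[s_k^2].$$

By induction, $E[s_u^2]\le2$ for all $u$. Now write

$$\alpha_u=\sum_{k<u}s_kE|a_{uk}|+\sum_{k<u}s_k\big(|a_{uk}|-E|a_{uk}|\big).$$

The first sum has root mean square at most $\sqrt2\beta_u$, by Minkowski's inequality. The second is a sum of martingale differences, with mean square at most $\sum_kE[s_k^2]E[a_{uk}^2]\le1$. Thus $E[\alpha_u^2]\le4\beta_u^2+2$.

By Lemma 1 and Markov's inequality, a random choice of the order and the $q_k$ gives

$$\sum_u\alpha_u^2\le3204\,n\log^2(n+1)\tag{11}$$

with probability at least $1/4$. The elimination, the $h_u$, the $a_{uk}$, and the $s_k$ can all be computed in $O(n^3)$ operations. The setup repeats the choice until (11) holds. Theorem 1 and (10) then give the stated cost.

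A disconnected Laplacian is treated one component at a time. For general $R$ we use the doubling of Gremban [13]. Take two vertices $i,i'$ for each index. For each pair $i<j$, give weight $|R_{ij}|$ to the edges $ij$ and $i'j'$ if $R_{ij}<0$, and to $ij'$ and $i'j$ if $R_{ij}>0$. Give weight $\frac12(R_{ii}-\sum_{j\ne i}|R_{ij}|)$ to $ii'$. The quadratic form of this Laplacian at $(f,-f)$ equals $2f^TRf$. Hence, if $X$ has the Laplacian as its covariance, the vector with entries $(X_i-X_{i'})/\sqrt2$ has covariance $R$. □

## 4. Convex correlation models in one dimension

In [9], the three hypotheses on $r$ are used to show that certain Fourier coefficients are nonnegative. They also have a meaning that involves no grid: they make the covariance matrix of the increments a Laplacian.

**THEOREM 3.** *Let $x_1<\dots<x_n$ be any points on the line, and let $r$ be convex, nonincreasing, and nonnegative on $[0,x_n-x_1]$. After a setup of $O(n^3)$ expected operations, exact realizations of $\mathcal N(0,R)$, with $R_{ij}=r(|x_i-x_j|)$, can be generated in $O(n\log^2n)$ expected operations each. The constants depend neither on $r$ nor on the points.*

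*Proof.* Let $\Delta$ map $(y_1,\dots,y_n)$ to $(y_{i+1}-y_i)_{i=0}^n$, where $y_0=y_{n+1}=0$. The rows of $L=\Delta R\Delta^T$ sum to zero. For $1\le i<j\le n-1$,

$$L_{ij}=r(x_{j+1}-x_{i+1})+r(x_j-x_i)-r(x_{j+1}-x_i)-r(x_j-x_{i+1}).$$

The first two arguments lie between the last two and have the same sum, so convexity gives $L_{ij}\le0$. For $1\le j\le n-1$, monotonicity gives

$$L_{0j}=r(x_{j+1}-x_1)-r(x_j-x_1)\le0,\qquad L_{jn}=r(x_n-x_j)-r(x_n-x_{j+1})\le0 .$$

Finally, $L_{0n}=-r(x_n-x_1)\le0$. Thus $L$ is a Laplacian. Generate $X\sim\mathcal N(0,L)$ by Theorem 2 and return $y_i=X_0+\dots+X_{i-1}$. Partial summation is a left inverse of $\Delta$, so $y$ has covariance $R$. □

The theorem covers the three convex models of [9], namely

$$e^{-t}\ \ \text{(exponential)},\qquad(1-t)_+^2(1+t/2)\ \ \text{(spherical)},\qquad(1-t)_+^\gamma,\ \gamma\ge2\ \ \text{(power)}.$$

It also covers $\exp(-t^\beta)$ for $0<\beta\le1$, and all sums and products of these models with any length scales and any nugget. The choice $r(t)=\frac12\big((x_n-x_1)^{2H}-t^{2H}\big)$ gives the increments of fractional Brownian motion with $0<H\le1/2$ at arbitrary times.

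## 5. Scattered sites in higher dimensions

For $d\ge2$ there is no ordering of the sites to exploit. We instead simulate a smoothed field, in such a way that the missing part of the covariance falls under Corollary 1. For evenly spread sites the smoothed field can be obtained by circulant embedding, and then the setup is fast as well.

Call $\varphi$ *admissible in dimension $d$* if it satisfies the following conditions:

* $\varphi$ vanishes on $[1,\infty)$;
* on $[0,1]$ it is a polynomial with $\varphi(0)=1$, $\varphi'(0)<0$, and a zero of order at least $d$ at $1$;
* $\varphi(|x|)$ is nonnegative definite on $\mathbb R^d$.

The spherical model is admissible in the plane. The power model with integer $\gamma\ge d$ is admissible in dimension $d$, since $(1-|x|)_+^\gamma$ is nonnegative definite for integers $\gamma\ge\lfloor d/2\rfloor+1$ (Wendland [19, Theorem 6.20]).

**THEOREM 4.** *Let $\varphi$ be admissible in dimension $d\ge2$, and let $r(t)=\int\varphi(t/s)\,G(ds)$ for a probability measure $G$ on $(0,D]$. Assume that integrals of $s^{-1}G(ds)$ over intervals can be evaluated at unit cost. Let the sites lie in a cube of side $D$, at mutual distances at least $\delta\le D/2$, and put $N=(D/\delta)^d$. Then an exact realization can be generated in $O(N\log N)$ expected operations, including setup. The constant depends only on $d$ and $\varphi$.*

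*Proof.* Let $h=\delta/\Lambda$, where the constant $\Lambda$ is chosen below. The constants $c$, $C$, and $\rho$ do not depend on $\Lambda$.

We first construct smoothing weights on the grid $h\mathbb Z^d$. In one dimension, take the Lagrange weights for interpolation at a point from the $2d$ nearest grid points. They reproduce polynomials of degree less than $2d$. Their Fourier series therefore has modulus at most $1+p\sin^{2d}(\theta/2)$, for an integer $p$ depending only on $d$.

Convolve these weights $p+1$ times with the filter whose Fourier series is $1-\sin^{2d}(\theta/2)$. This filter preserves the same polynomials. Taking tensor products gives, for each site $x_i$, weights $\lambda_i$ with bounded $\ell^1$ norm, supported within $\rho h/2$ of $x_i$. They reproduce at $x_i$ all polynomials of degree less than $2d$, and they satisfy

$$|\hat\lambda_i(\theta)|\le1-\sin^{2d}(\theta_1/2).\tag{12}$$

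Since $r$ vanishes beyond $D$, its periodization with a period exceeding $2D+\rho h$ is a nonnegative definite circulant embedding for all the grid points involved; compare [9, Corollary 1]. Generate a field $U$ with correlation $r$ on these points by FFT, and put $\tilde y_i=\sum_v\lambda_i(v)U(v)$. It remains to add an independent Gaussian vector with covariance $W=R-\operatorname{Cov}(\tilde y)$.

Consider the diagonal of $W$. Let $f\geq0$ be the spectral density of $\varphi(|t|)$ on the line. Since $\varphi(1)=\varphi'(1)=0$, integration by parts gives $f(\omega)=-\varphi'(0)/(\pi\omega^2)+O(|\omega|^{-3})$. Together with (12), this implies

$$W_{ii}\ge\iint\sin^{2d}\Big(\frac{h\omega}{2s}\Big)f(\omega)\,d\omega\,G(ds)\ge c\,\Gamma,\qquad\Gamma=\int\min\{1,h/s\}\,G(ds).\tag{13}$$

Now let $i\ne j$, put $t=|x_i-x_j|$, and suppose that $\Lambda\ge\max\{2,4\rho\}$. By polynomial reproduction, the contribution of a range $s$ to $W_{ij}$ is at most $C$ times the error of best approximation of $\varphi(|x|/s)$, by polynomials of degree less than $2d$, on the ball of radius $\rho h$ about $x_i-x_j$. There are three cases.

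* If $s<t-\rho h$, the function vanishes on the ball.
* If $|s-t|\le\rho h$, the function is $O((h/s)^d)$ on the ball, because of the zero of $\varphi$ at $1$.
* If $s>t+\rho h$, its derivatives of order $2d$ are $O(t^{1-2d}/s)$. The error is then $O((h/s)(h/t)^{2d-1})$, and $2d-1\ge d+1$.

Partition space into cubic cells of diameter $\delta/4$, each containing at most one site. Let $z$ be the displacement between the cells of $x_i$ and $x_j$, so that $\big||z|-t\big|\le\delta/4$. The three cases give $|W_{ij}|\le Q(z)$, where

$$Q(z)=C\int_{s\ge3\delta/4}\frac hs\Big[\Big(\frac h{|z|}\Big)^{d+1}+\Big(\frac h{|z|}\Big)^{d-1}\mathbf 1\big\{\big||z|-s\big|\le\delta/2\big\}\Big]G(ds).$$

Only displacements with $|z|\ge3\delta/4$ occur. For each $s$, at most $C(s/\delta)^{d-1}$ of them satisfy the condition in the indicator. Hence $\sum_zQ(z)\le C\Gamma/\Lambda$.

Let $2\tau=\min_iW_{ii}$. By (13), we can fix $\Lambda$ so that $\sum_zQ(z)\le\tau/4$. Then $W$ is the sum of a nonnegative diagonal matrix and $\tau(2I+B)$, where $\tau B$ is the off-diagonal part of $W$.

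To make the draws required by Corollary 1, choose $z$ with probability $4Q(z)/\tau$. If the cell at displacement $z$ from that of $x_i$ contains a site $x_j$, return $j$ with probability $|W_{ij}|/Q(z)$. Each entry of $W$ costs $O(1)$ to compute, and the tables of cells and displacements have size $O(N)$. Since $n=O(N)$, the FFT dominates the cost. □

When $N=O(n)$, as for a quasi-uniform mesh of the cube, the total cost is $O(n\log n)$.

The exponential model in the plane is included through the cutoff of Gneiting et al. [12]. If the set of sites has diameter $D_0$, continue $e^{-t}$ beyond $D_0$ by $e^{-D_0}(1-(t-D_0)/2)_+^2$. This leaves $R$ unchanged. The new function has a continuous first derivative and a nonincreasing second derivative. It is therefore the mixture of the functions $(1-t/s)_+^2$ with $G(ds)=-\frac12s^2\,dr''(s)$, and we may take $D=D_0+2$.

For clustered sites, $N$ can be far larger than $n$. The next result reduces the dependence on the separation to a logarithmic one, in return for a more expensive setup.

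**THEOREM 5.** *Let $r$ be the spherical model, the exponential model, or a power model with integer $\gamma\ge2$, with unit length scale. Take any $n$ sites in the plane at mutual distances at least $\delta\le1/2$. After a setup polynomial in $n/\delta$, exact realizations can be generated in $O(n\log^5(n/\delta))$ expected operations each. The constant depends only on the model.*

## 6. Comparison with factorization methods

A *linear program* here starts from any number of independent standard normal variables. Each step adds or subtracts two available quantities, or multiplies one by a real constant. Finally, $n$ of the quantities are returned. The program and its constants may depend on $R$ in any way, so the setup is free. Cholesky factorization, circulant embedding, and hierarchical factorizations all give programs of this kind.

**THEOREM 6.** (i) *Let $r(t)=\exp(-t^\beta)$, where $0<\beta<1$ if $d=1$ and $0<\beta\le1$ if $d\ge2$. For almost every choice of $n$ sites in $\mathbb R^d$, a linear program with output law $\mathcal N(0,R)$ uses at least $n(n-1)/2$ multiplications.*

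(ii) *There is a constant $c>0$ such that, for all large $n$, some matrix $R=2I+B$ satisfying the hypotheses of Corollary 1 has the following property. Every linear program whose output is within $1/2000$ of $\mathcal N(0,R)$ in total variation has at least $cn^2/\log n$ steps.*

*Proof.* (i) We use the classical argument by transcendence degree (Bürgisser, Clausen, and Shokrollahi [3]). The output covariances are integer polynomials in the constants of the program. It therefore suffices to show that the numbers $R_{ij}$, $i<j$, are algebraically independent for almost all sites.

Work on a connected component of the set of configurations of distinct sites. The functions $\rho_{ij}=|x_i-x_j|^\beta$ are analytic there. They are linearly independent, because mixed differentiation in $x_i$ and $x_j$ annihilates all of them except $\rho_{ij}$, and does not annihilate $\rho_{ij}$.

Let $P$ be a nonzero integer polynomial in the $R_{ij}$. Its monomials have the form $\exp(-\sum k_{ij}\rho_{ij})$, and their exponents are pairwise distinct at some configuration. Dilating that configuration by $\tau^{1/\beta}$ turns $P$ into a nontrivial combination of distinct exponentials in $\tau$. So $P$ is a nonzero analytic function and vanishes only on a null set. There are countably many such $P$, which proves (i).

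(ii) Let $m=n(n-1)/2$. Consider the $2^m$ matrices $R=2I+S/(4n)$, where $S$ is symmetric with zero diagonal and off-diagonal entries $\pm1$. Corollary 1 applies to each, with $j$ drawn uniformly.

The total variation distance between $\mathcal N(0,R)$ and $\mathcal N(0,R')$ is at least $\frac1{100}\min\{1,\|R^{-1/2}R'R^{-1/2}-I\|_F\}$ (Devroye, Mehrabian, and Reddad [8, Theorem 1.1]). Since $\|R\|\le9/4$, a distance of at most $1/2000$ forces $\|R'-R\|_F\le1/8$. The sign of $R'_{ij}$ then differs from $S_{ij}$ for at most $n^2/8$ pairs $i<j$. For large $n$, a given sign pattern is this close to at most $2^{0.9m}$ matrices $S$.

Now consider programs with $k$ steps, where $n\le k\le m$. Apart from the values of the constants, there are $2^{O(k\log n)}$ of them. For each, the $R'_{ij}$ are polynomials of degree at most $2k$ in $k$ variables. For $m\ge k\ge2$, any $m$ polynomials of degree at most $q$ in $k$ variables have at most $(50qm/k)^k$ sign patterns (Matoušek [15, Theorem 6.2.1]). The programs therefore produce $2^{O(k\log n)}$ patterns in all. If $k\le cn^2/\log n$ with $c$ small, this is less than $2^{0.1m}$, and some $S$ is missed. □

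Part (i) applies to almost all small perturbations of a grid. For the exponential model on such a set in the plane, every exact linear program has quadratic length, while Theorem 4 gives $O(n\log n)$. Part (ii) shows that, for diagonally dominant matrices, the gap persists even when the linear method is allowed a fixed error.

## 7. Discussion

On the line, the hypotheses under which Dietrich and Newsam proved that circulant embedding succeeds are enough for fast and exact simulation at arbitrary sites. The Toeplitz structure is replaced by diagonal dominance of the increments. A realization can then be drawn while consulting, on average, only a small part of the stored coefficients.

The results concern orders of growth. The running time is random, the constants have not been optimized, and we have neither analyzed rounding errors nor run numerical experiments. Theorem 6 concerns one realization at a time, and does not exclude savings from fast matrix multiplication on large batches.

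Three questions remain open. The first is whether the setup in Theorem 3 can be made nearly linear, as it is in Theorem 4. The second is whether the factor $\log^2n$ in Theorem 2 can be reduced. The third concerns the spherical model in three dimensions, whose zero at the range has order two and so falls outside Theorem 4.

## Appendix

We prove Theorem 5. The field is split into frequency bands. Each band is obtained from a lattice moving average whose coefficients are bounded in $\ell^1$, and which is simulated only near the sites.

*Moving averages at selected points.* Let $b$ be finitely supported, with $\|b\|_1/\sigma$ bounded. We claim that, after tabulation, any $M$ prescribed values of $b*\zeta+\sigma\xi$ can be generated in $O(M)$ expected operations, however many inputs $\zeta_k$ are involved.

In the algorithm of Theorem 1 we have $\sum c_k=O(M)$. The $O(M)$ inputs with $c_k>1/6$ are treated as before. Any other input, if its value is $z$, posts a Poisson number of messages with mean $\lambda_k(z)=c_k\sum_{t\ge1}(z^2-t)_+\le c_kz^4$.

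Mark each such input independently with probability $3c_k$. This can be done in $O(M)$ expected operations by drawing a Poisson process with tabulated intensities $-\log(1-3c_k)\le6c_k$. For a marked input, draw $z$ from the density $z^4\phi(z)/3$, where $\phi$ is the standard normal density; this is a signed $\chi_5$ variable. Declare the input *active* with probability $(1-e^{-\lambda_k(z)})/(c_kz^4)$.

An input is thus active with value in $dz$ with probability $(1-e^{-\lambda_k(z)})\phi(z)\,dz$. Active inputs post their messages, conditioned on there being at least one. The others post none, and receive a value only when it is first requested. That value is drawn by rejection from the density proportional to $e^{-\lambda_k}\phi$, with success probability at least $1-3c_k\ge1/2$, and is then stored. The joint law of values and messages is unchanged. Each marked or requested input adds $O(1)$ to the expected cost, which proves the claim.

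*The spectral density.* Write $r(|x|)=\int e^{i\omega\cdot x}f(\omega)\,d\omega$. We need a splitting $f=f_0+f_1$ in which $\omega_1^3f_1$ and $\omega_2^3f_1$ are Fourier transforms of finite measures, and for every multi-index $a$,

$$|\partial^af_0|\le C_a(1+|\omega|)^{-3-|a|},\qquad|\partial^af_1|\le C_a(1+|\omega|)^{-7/2},\qquad f\ge c(1+|\omega|)^{-3}.\tag{A1}$$

For the exponential model, take $f=f_0=(2\pi)^{-1}(1+|\omega|^2)^{-3/2}$. For the others, use a smooth radial cutoff to split $r$ into parts supported in $|x|\le2/3$ and in $1/3\le|x|\le1$.

The first part is a polynomial in $|x|$ times the cutoff. The standard transforms of the powers of $|x|$ give the bound on $f_0$, and also $|\omega|^3f_0\to-r'(0)/2\pi>0$.

The second part is $C^1$ with piecewise smooth second derivatives, so its third derivatives are finite measures. Three integrations by parts in its Hankel transform give $f_1=|\omega|^{-3}\int J_3(|\omega|t)\,\mu(dt)$, with $\mu$ a finite signed measure on $[1/3,1]$. The Bessel function $J_3$ and its derivatives are $O(t^{-1/2})$, which gives the bound on $f_1$.

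These facts give the lower bound for large $|\omega|$. Finally, both models are compactly supported and nonnegative definite in $\mathbb R^3$. So $f(\omega)$ is the integral along a line of a nonnegative, radial, analytic function that is not identically zero. Hence $f>0$ everywhere, and (A1) follows.

*The bands.* Take real radial functions $\psi_0$ and $\psi$, supported in $|\theta|\le2$ and $1/2\le|\theta|\le2$, respectively, with

$$0\le\psi_0\le1,\qquad\psi_0=1\ \text{ for }|\theta|\le1,\qquad\psi(\theta)^2=\psi_0(\theta)^2-\psi_0(2\theta)^2 .$$

Choose them in the Gevrey class of order two, so that their Fourier transforms are $O(\exp(-c|x|^{1/2}))$. For $j\ge1$ put $\psi_j=\psi$. Let $\chi$ be a smooth radial function with values in $[0,1]$, equal to one on the support of $\psi$ and supported in $1/4\le|\theta|\le3$. For $j=0$, use instead one that equals one on $|\theta|\le2$ and is supported in $|\theta|\le3$. On $[-\pi,\pi]^2$ define

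$$g_j(\theta)=\chi(\theta)\,2^{3j}f(2^j\theta)+1-\chi(\theta).$$

By (A1), $2\sigma^2\le g_j\le C$ for some $\sigma>0$ independent of $j$. Let $b_j$ be the sequence of Fourier coefficients of $(g_j-\sigma^2)^{1/2}$. Let $U_j=b_j*\zeta+\sigma\xi$ on $\mathbb Z^2$, with independent noise for each $j$, and put

$$X_j(x)=2^{-j/2}\sum_k\Psi_j(2^jx-k)\,U_j(k),\qquad\Psi_j(y)=\frac1{2\pi}\int e^{i\theta\cdot y}\psi_j(\theta)\,d\theta .$$

On $[-\pi,\pi]^2$ we have $\sum_k\Psi_j(y-k)e^{i\theta\cdot k}=2\pi\psi_j(\theta)e^{i\theta\cdot y}$. Hence $X_j$ is stationary with spectral density $\psi_j(2^{-j}\omega)^2f(\omega)$.

*The bound on the coefficients.* We show that $\|b_j\|_1\le C$. The case $j=0$ is clear, so let $j\ge1$. Write $\|\cdot\|_A$ for the $\ell^1$ norm of the Fourier coefficients. It is submultiplicative, and in two dimensions it is at most a constant times the $C^2$ norm.

Split $g_j=v+e$, where $e=\chi\,2^{3j}f_1(2^j\theta)$. By (A1), $v$ is bounded in $C^2$ uniformly in $j$, and

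$$|\partial^ae|\le C_a2^{j|a|-j/2}.\tag{A2}$$

Moreover,

$$e=\sum_{l=1,2}\chi_l(\theta)\,(2^j\theta_l)^3f_1(2^j\theta),\qquad\chi_l=\frac{\chi\,\theta_l^3}{\theta_1^6+\theta_2^6}.$$

This expresses $e$ as a superposition, of bounded total mass, of functions $\chi_l(\theta)e^{i\theta\cdot y}$. Their $A$ norms are bounded uniformly in $y$, so $\|e\|_A\le C$.

Let $\Phi$ be smooth on $\mathbb R$ and equal to $(t-\sigma^2)^{1/2}$ for $t\ge2\sigma^2$. Taylor's formula gives

$$\Phi(v+e)=\sum_{l=0}^3\Phi^{(l)}(v)\frac{e^l}{l!}+e^4\,\tilde\Phi(v,e),$$

with $\tilde\Phi$ smooth. The first four terms are bounded in $A$ by submultiplicativity. By (A2), the last has $C^2$ norm at most $C\,2^{2j}(2^{-j/2})^4=C$. This proves the bound.

*The remainder.* Let $h=2^{-J}$. The covariance missing from $X_0+\dots+X_J$ has spectral density $(1-\psi_0(h\omega)^2)f(\omega)$. By (A1), its value at lag zero is at least $ch$.

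This covariance equals $r-r*K_h$, where $K_h=h^{-2}K(\cdot/h)$ for an even, rapidly decreasing $K$ of integral one. For $|x|\ge\delta$ and all $y$,

$$\big|r(|x+y|)+r(|x-y|)-2r(|x|)\big|\le C|y|^2/\delta .$$

For $|y|\le\delta/2$ this holds because the gradient of $r(|\cdot|)$ has Lipschitz constant $C/\delta$ within $\delta/2$ of $x$. For larger $y$ it holds because $r$ is Lipschitz. The missing covariance between distinct sites is therefore $O(h^2/\delta)$.

Choose $h$ within a factor of two of $c'\delta/n$, for a small constant $c'$. Replace the sequences $b_j$ and $\Psi_j(2^jx_i-\cdot)$ by finitely supported numerical approximations with $\ell^1$ error at most $h^2/\delta$. For the latter, $O(\log^4(n/\delta))$ terms suffice. For the former, polynomially many terms suffice, since (A1) gives $|b_j(k)|\le C2^{4j}|k|^{-4}$. Riemann sums compute all these numbers in time polynomial in $n/\delta$.

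Let $\tilde y$ be the resulting sum of bands at the sites, and compute $W=R-\operatorname{Cov}(\tilde y)$ exactly from the coefficients actually used. The sequences are bounded in $\ell^1$, so the approximations change each covariance by $O(h^2/\delta)$. If $c'$ is small enough, then

$$W_{ii}\ge ch/2,\qquad\sum_{j\ne i}|W_{ij}|\le Cnh^2/\delta\le ch/16 .$$

As in Theorem 4, Corollary 1 with tabulated rows generates an independent $\mathcal N(0,W)$ vector in $O(n)$ expected operations. Adding it to $\tilde y$ gives exactly $\mathcal N(0,R)$.

There are $O(\log(n/\delta))$ bands, and each requires $O(n\log^4(n/\delta))$ values of a moving average. The claim at the start of this Appendix now gives the stated cost. □
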